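\documentclass[10pt]{IEEEtran}
\usepackage{amssymb, amsmath, algorithm, algorithmic}

\newcommand{\bl}{\boldsymbol}
\newcommand{\ml}{\mathcal}
\newcommand{\Lsp}{\Lambda_{\textsf{sp}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Li--Negi Stability Theorem for Maximal Scheduling with Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{maximal scheduling with priorities} in a single-hop wireless network with a finite interference graph. Each priority vector has a region of arrival rates that it is guaranteed to support. Li and Negi proved that their online priority assignment scheme is rate stable whenever the arrivals are bounded in each slot and obey a strong law of large numbers, with rate in the interior of the union of these regions. We give a short, self-contained proof of this theorem. One counting inequality replaces the fluid limits and the Lyapunov function, and the pigeonhole principle replaces the case analysis showing that the priorities settle. The proof applies to every sample path whose arrival rates converge to such an interior point, and it needs no bound on the arrivals in a slot.
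\end{abstract}

\section{Introduction}
\label{sec_intro}

\IEEEPARstart{L}{inks} that interfere in a wireless network cannot be served together, so a scheduler must select an independent set of the interference graph in every time slot. The max-weight rule of Tassiulas and Ephremides \cite{tassiulas92} is throughput optimal, but each of its decisions is an instance of an NP-hard problem. \emph{Maximal scheduling} accepts any independent set of back-logged links that cannot be enlarged. It is cheap to run, but its worst-case throughput can be a small fraction of the optimum, as shown by Chaporkar \emph{et al.} \cite{chaporkar08}.

Li and Negi \cite{li08, li09, li11} improved this guarantee by building the maximal set in the order given by a priority vector $\bl p$. Each $\bl p$ supports an explicit polytope $\Lambda_{\bl p}$ of arrival rates, and a greedy algorithm finds a suitable $\bl p$ for any rate in $\Lsp=\cup_{\bl p}\Lambda_{\bl p}$. Their main theorem \cite[Theorem 6]{li11} removes the need to know the rates. The scheduler estimates them, and reruns the greedy algorithm whenever the estimate leaves the current polytope. If the arrivals are bounded in each slot and their long-run rate lies in the interior of $\Lsp$, the network is then rate stable.

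The only earlier proof of this theorem known to us is the one in \cite{li11}. It treats fixed priorities through fluid limits and a quadratic Lyapunov function, and returns to the discrete system by a stability criterion of Dai and Prabhakar \cite{dai00}. The same method is used in \cite{li10} for time sharing among several priority vectors. To show that the online priorities settle, \cite{li11} sorts the priority vectors into three classes and controls the estimation error for each class separately.

In this paper we prove the theorem using only limits of real sequences. There are two steps that differ from \cite{li11}. First, we count the departures of a link since its queue was last empty. If its higher-priority neighbors are rate stable, this count shows at once that the link is rate stable too. Second, if the online scheme never settled, then some priority vector would be \emph{selected infinitely often and rejected infinitely often}. The first property makes its true load smaller than one, and the second makes it at least one. Along the way we prove the fixed-priority and offline results \cite[Theorems 1, 4 and 5]{li11}. Bounded arrivals are never needed.

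Several ingredients are borrowed. The model, the algorithms and the induction along the priority order are due to Li and Negi. Looking back to the last empty time is classical for single queues; see Loynes \cite{loynes62} and the sample-path analysis of El-Taha and Stidham \cite{eltaha94}. In particular, our induction step is a version of the single-queue rate stability theorem in Neely \cite[Theorem 2(a)]{neely10}. The greedy assignment is a weighted form of the smallest-last ordering of Matula and Beck \cite{matula83}, and is related to Audsley's lowest-priority-first rule \cite{audsley01}. Our proof of its optimality only condenses the comparison made in \cite{li11}. The contribution here is the direct route from these ideas to the online theorem. No cited result is used in the proofs.

Section \ref{sec_model} fixes the model. Section \ref{sec_fixed} treats priorities that are eventually constant, and Section \ref{sec_assignment} treats their assignment and states the main theorem. Section \ref{sec_discussion} compares the proofs and examines the interior condition, and Section \ref{sec_conclusion} closes the paper. Appendices \ref{apdx_fixed}--\ref{apdx_online} contain the complete proof of the main theorem.

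\section{System Model}
\label{sec_model}

This section recalls the setting of \cite{li11}, without its bound on the arrivals in a slot.

\subsection{Network Model}

The links $\ml V=\{1,\ldots,N\}$ are the vertices of an undirected interference graph, and $\ml N_i$ denotes the set of neighbors of link $i$. In each slot $t=1,2,\ldots$, an independent set of back-logged links transmits one packet per link. New packets arrive at the end of the slot. Let $A_i(t)$ and $D_i(t)$ count the arrivals and departures at link $i$ in slots $1,\ldots,t$. The queue length is
\begin{equation}
  Q_i(t)=Q_i(0)+A_i(t)-D_i(t)\geq 0,
  \label{eqn_queue}
\end{equation}
where $Q_i(0)$ is finite. Link $i$ is \emph{back-logged} in slot $t+1$ if $Q_i(t)>0$. The only assumption on the traffic is that, with probability 1,
\begin{equation}
  \bl A(t)/t\rightarrow\bl\lambda\in\mathbb R_+^N.
  \label{eqn_slln}
\end{equation}
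From now on we fix a sample path on which (\ref{eqn_slln}) holds, so all arguments are deterministic.

\subsection{Maximal Scheduling with Priorities}

A \emph{priority vector} is a vector $\bl p\in\{1,\ldots,N\}^N$ that takes different values on adjacent links. Smaller values mean higher priority. Let $\ml P$ be the finite set of priority vectors, and let
\[
  \ml S_i^{\bl p}=\{j\in\ml N_i: p_j<p_i\}.
\]
The scheduler visits the links in increasing order of $p_i$. Link $i$ transmits exactly when it is back-logged and no link of $\ml S_i^{\bl p}$ transmits.

Non-adjacent links may share a value because the assignment algorithm of \cite{li11} reuses priorities. Breaking such ties gives a permutation with the same sets $\ml S_i^{\bl p}$. Thus the schedules, and the regions defined next, are the same as those obtained from permutations alone.

\subsection{Performance Metrics}

The network is \emph{rate stable} if $\bl D(t)/t\rightarrow\bl\lambda$. For $\bl x\in\mathbb R_+^N$ and $\ml U\subseteq\ml V$, write $x(\ml U)=\sum_{j\in\ml U}x_j$. The \emph{load} of $\bl p$ at $\bl x$ is
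\begin{equation}
  \rho_{\bl p}(\bl x)=\max_{i\in\ml V}\big(x_i+x(\ml S_i^{\bl p})\big),
\end{equation}
which is continuous and positively homogeneous in $\bl x$. The stability regions of \cite{li11} are
\[
  \Lambda_{\bl p}=\{\bl x\in\mathbb R_+^N:\rho_{\bl p}(\bl x)\leq 1\},
  \qquad
  \Lsp=\bigcup_{\bl p\in\ml P}\Lambda_{\bl p}.
\]

\section{Maximal Scheduling with Eventually Fixed Priorities}
\label{sec_fixed}

We begin with a single priority vector. The statement allows an arbitrary initial period, so that it can later be applied directly to the online scheme.

\begin{theorem}
  \label{thm_fixed}
  Suppose that (\ref{eqn_slln}) holds with $\bl\lambda\in\Lambda_{\bl p}$, and that $\bl p$ is used in every slot after some finite time $t_0$. Then the network is rate stable.
\end{theorem}

The case $t_0=0$ gives \cite[Theorem 1]{li11}, including rates on the boundary of $\Lambda_{\bl p}$. The idea is to split the history of link $i$ at the last time its queue was empty. Up to that time, the link has sent everything it received. Afterwards, it takes every slot left free by $\ml S_i^{\bl p}$. If those neighbors are rate stable, free slots occur at rate at least $1-\lambda(\ml S_i^{\bl p})\geq\lambda_i$.

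\begin{IEEEproof}
  The count is carried out in Appendix \ref{apdx_fixed}.
\end{IEEEproof}

\section{Priority Assignment}
\label{sec_assignment}

We now turn to the choice of $\bl p$, first for a given rate vector and then for rates learned from the arrivals.

\subsection{Offline Assignment}

Algorithm \ref{alg_assign} is the assignment rule of \cite{li11}.\footnote{In line 4, the ``lowest priority'' among the removed neighbors in \cite{li11} is read as the smallest numerical value. This is what the accompanying text there requires, namely that a link outrank its removed neighbors.} Ties in line 3 may be broken in any way, and differently in different runs. Of two adjacent links, the one removed later receives the smaller value. The $m$-th link removed receives a value between $N-m+1$ and $N$. Hence the output belongs to $\ml P$.

\begin{algorithm}[t]
  \caption{Priority assignment of \cite{li11} for $\bl x\in\mathbb R_+^N$}
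  \label{alg_assign}
  \begin{algorithmic}[1]
    \STATE $\ml U\gets\ml V$
    \WHILE{$\ml U\neq\emptyset$}
    \STATE Pick $k\in\ml U$ minimizing $x_k+x(\ml N_k\cap\ml U)$
    \STATE $p_k\gets\min\big(\{N\}\cup\{p_j-1:j\in\ml N_k\setminus\ml U\}\big)$
    \STATE $\ml U\gets\ml U\setminus\{k\}$
    \ENDWHILE
    \RETURN $\bl p$
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm_offline}
  If Algorithm \ref{alg_assign} returns $\bl p$ on input $\bl x\in\mathbb R_+^N$, then $\rho_{\bl p}(\bl x)\leq\rho_{\bl q}(\bl x)$ for every $\bl q\in\ml P$. In particular, $\bl x\in\Lsp$ implies $\bl x\in\Lambda_{\bl p}$.
\end{theorem}

\begin{IEEEproof}
  Appendix \ref{apdx_offline} compares each removed link with the remaining link that $\bl q$ ranks last.
\end{IEEEproof}

\subsection{Online Assignment}

The online scheme of \cite{li11} groups the slots into frames of a fixed length $T\geq1$, and starts from an arbitrary priority vector. At the end of frame $l$, it forms the estimate
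\[
  \hat{\bl\lambda}(l)=\bl A(lT)/(lT)
\]
and tests whether the current vector $\bl p$ satisfies
\begin{equation}
  \rho_{\bl p}(\hat{\bl\lambda}(l))\leq 1.
  \label{eqn_test}
\end{equation}
If so, $\bl p$ is kept for the next frame. If not, $\bl p$ is \emph{rejected}, and the next frame uses the output of Algorithm \ref{alg_assign} on $\hat{\bl\lambda}(l)$. The main theorem is as follows.

\begin{theorem}
  \label{thm_online}
  Suppose that (\ref{eqn_slln}) holds with $\bl\lambda$ in the interior of $\Lsp$. Then the online scheme runs Algorithm \ref{alg_assign} only finitely often, and the network is rate stable.
\end{theorem}

Since (\ref{eqn_slln}) holds with probability 1, this gives \cite[Theorem 6]{li11}. The interior may be taken relative to $\mathbb R_+^N$, so links with zero rate are allowed.

\begin{IEEEproof}
  Appendix \ref{apdx_online} shows that no vector can be both returned and rejected infinitely often, and then applies Theorem \ref{thm_fixed}.
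\end{IEEEproof}

\section{Discussion}
\label{sec_discussion}

This section is not needed for the proofs of Theorems \ref{thm_fixed}--\ref{thm_online}.

\subsection{Comparison with the Earlier Proof}

For fixed priorities, \cite{li11} interpolates and rescales the sample paths, obtains a Lipschitz bound from the bounded arrivals, and extracts limits by the Arzel\`a--Ascoli theorem. It then differentiates a Lyapunov function almost everywhere, returns to the unscaled system to bound the derivative, and invokes the criterion of \cite{dai00}. Here all of these steps are replaced by the count (\ref{eqn_count}) and a one-line fact about sequences. The assumption of bounded arrivals disappears together with the Lipschitz bound.

For the online scheme, \cite{li11} classifies each $\bl p$ according to whether $\bl\lambda$ lies in the interior, on the boundary or outside of $\Lambda_{\bl p}$. It chooses three error tolerances, distinguishes whether a late update occurs, and appeals to a repetition of the fluid argument. Here the single contradiction (\ref{eqn_contra}) replaces the classes, the tolerances and the cases, and Theorem \ref{thm_fixed} applies as stated.

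\subsection{The Interior Condition}

Theorems \ref{thm_fixed} and \ref{thm_offline} include boundary rates, so one may ask whether Theorem \ref{thm_online} extends to all of $\Lsp$. With arbitrary tie-breaking, it does not.

\begin{proposition}
  \label{prop_boundary}
  Let the interference graph be the path with center $1$ and ends $2$ and $3$. Take $T=1$ and $\bl Q(0)=\bl 0$, and let Algorithm \ref{alg_assign} pick the smallest index in a tie. There are deterministic bounded arrivals with rate $(\frac12,\frac12,\frac12)\in\Lsp$ under which the online scheme never serves link $1$.
\end{proposition}

\begin{IEEEproof}
  The arrivals are constructed in Appendix \ref{apdx_boundary}.
\end{IEEEproof}

\section{Conclusion}
\label{sec_conclusion}

We gave an elementary proof that the online priority scheme of Li and Negi is rate stable whenever the arrival rates converge to an interior point of $\Lsp$. The greedy assignment minimizes the load, the pigeonhole principle then forces the priorities to settle, and a count from the last empty time gives stability. The argument concerns long-run rates only. Bounds on the settling time would require information on how fast the estimates converge.

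\appendices

\section{Proof of Theorem \ref{thm_fixed}}
\label{apdx_fixed}

\begin{IEEEproof}
  For any real sequence $f$,
  \begin{equation}
    f(t)=o(t)\quad\Longrightarrow\quad\max_{0\leq s\leq t}|f(s)|=o(t),
    \label{eqn_uniform}
  \end{equation}
  because for each $\varepsilon>0$ there is a constant $C$ with $|f(s)|\leq\varepsilon s+C$ for all $s$.

  We prove $D_i(t)=\lambda_it+o(t)$ by strong induction on $p_i$. Put $\ml S=\ml S_i^{\bl p}$, which may be empty, and assume the claim for every $j\in\ml S$. By (\ref{eqn_queue}) and (\ref{eqn_slln}), we have $D_i(t)\leq\lambda_it+o(t)$, so only the lower bound is needed.

  Given $t\geq t_0$, let $s$ be the last time in $\{t_0,\ldots,t\}$ with $Q_i(s)=0$, or $s=t_0$ if there is none. In both cases $Q_i(s)\leq Q_i(t_0)$, so $D_i(s)\geq A_i(s)-Q_i(t_0)$. Link $i$ is back-logged in slots $s+2,\ldots,t$, so each of these slots has a departure from $i$ or from a link of $\ml S$. Therefore
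  \begin{align}
    D_i(t)&\geq D_i(s)+(t-s-1)-\sum_{j\in\ml S}\big(D_j(t)-D_j(s)\big)
    \label{eqn_count}\\
    &\stackrel{(a)}{\geq}\lambda_is+\big(1-\lambda(\ml S)\big)(t-s)-o(t)\nonumber\\
    &\stackrel{(b)}{\geq}\lambda_it-o(t).\nonumber
  \end{align}
  Step $(a)$ applies (\ref{eqn_uniform}) to $A_i(t)-\lambda_it$ and to $D_j(t)-\lambda_jt$ for $j\in\ml S$. Step $(b)$ uses $\lambda_i+\lambda(\ml S)\leq1$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm_offline}}
\label{apdx_offline}

\begin{IEEEproof}
  Fix a link $k$, and let $\ml U$ be the set from which it is picked. By line 4, $\ml S_k^{\bl p}=\ml N_k\cap\ml U$. Choose $i\in\ml U$ with $q_i$ largest, so that $\ml N_i\cap\ml U\subseteq\ml S_i^{\bl q}$. By line 3 and the nonnegativity of $\bl x$,
  \[
    x_k+x(\ml S_k^{\bl p})\leq x_i+x(\ml N_i\cap\ml U)\leq\rho_{\bl q}(\bl x).
  \]
  Now take the maximum over $k$.
\end{IEEEproof}

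\section{Proof of Theorem \ref{thm_online}}
\label{apdx_online}

\begin{IEEEproof}
  Since $\bl\lambda$ is an interior point, $c\bl\lambda\in\Lambda_{\bl q}$ for some $c>1$ and some $\bl q\in\ml P$. Hence $\rho_{\bl q}(\bl\lambda)<1$.

  Suppose that Algorithm \ref{alg_assign} runs infinitely often. As $\ml P$ is finite, some $\bl p$ is returned infinitely often, and each time it stays in use until its rejection triggers the next run. Thus $\rho_{\bl p}(\hat{\bl\lambda}(l))>1$ for infinitely many $l$. By Theorem \ref{thm_offline}, also $\rho_{\bl p}(\hat{\bl\lambda}(l))\leq\rho_{\bl q}(\hat{\bl\lambda}(l))$ for infinitely many $l$. Along both subsequences $\hat{\bl\lambda}(l)\rightarrow\bl\lambda$, so
  \begin{equation}
    1\leq\rho_{\bl p}(\bl\lambda)\leq\rho_{\bl q}(\bl\lambda)<1,
    \label{eqn_contra}
  \end{equation}
  a contradiction.

  Consequently, from some frame on, a single vector $\bl p^\star$ is used and passes every test (\ref{eqn_test}). In the limit $\rho_{\bl p^\star}(\bl\lambda)\leq1$, and Theorem \ref{thm_fixed} gives rate stability.
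\end{IEEEproof}

\section{Proof of Proposition \ref{prop_boundary}}
\label{apdx_boundary}

\begin{IEEEproof}
  Link $1$ receives one packet in slot $1$ and one in every even slot. Link $2$ receives one packet in slot $1$ and two in each of the slots $4,8,12,\ldots$. Link $3$ receives two packets in each of the slots $2,6,10,\ldots$. All three rates are $\frac12$, and this vector lies in $\Lambda_{\bl p}$ for $\bl p=(1,2,3)$.

  At time $t\geq1$, call the end link that most recently received packets the \emph{leader}. Link $1$ and the leader have each received $\lfloor t/2\rfloor+1$ packets, and the other end link has received $\lfloor t/2\rfloor$. Link $1$ and the leader are adjacent, and their estimated rates sum to more than one, so every priority vector fails (\ref{eqn_test}). Algorithm \ref{alg_assign} removes the other end link first, then link $1$ by the tie rule, and the leader last. Hence the leader has the highest priority in slot $t+1$.

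  The leader is also back-logged in that slot. Indeed, the packet of link $2$ from slot $1$ covers slot $2$, and the pair arriving in slot $2m$ covers slots $2m+1$ and $2m+2$. So link $1$ is empty in slot $1$ and blocked in every later slot.
\end{IEEEproof}

\end{document}
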